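# A short proof of a criterion for the global convergence of conjugate gradient methods under strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2022, Yousif, Mohammed, Saleh and Elbashir showed that a conjugate gradient (CG) method with $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$ has the sufficient descent property and satisfies $\liminf\|g_k\|=0$ under the strong Wolfe line search with $0<\sigma<1/(4\mu)$. They assumed a bounded level set and a Lipschitz gradient. In this paper, we give a shorter, self-contained proof that does not use Zoutendijk's condition. It requires only that the objective be continuously differentiable and bounded below, and it allows $\sigma=1/(4\mu)$. The result applies to their modified PRP and HS methods. Finally, an example shows that descent can fail for every larger $\sigma<1$.

**Keywords:** Unconstrained optimization; Conjugate gradient methods; Strong Wolfe line search; Sufficient descent property; Global convergence

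## 1. Introduction

Many computational tasks reduce to the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. Let $g$ denote its gradient, write $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A CG method starts from a point $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots\tag{1.2}$$

In the strong Wolfe line search, constants $0<\delta<\sigma<1$ are fixed and the step length $\alpha_k>0$ satisfies

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{1.4}$$

The search directions are

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{1.5}$$

The method stops if it reaches a stationary point, so all statements about $d_k$ refer to indices with $g_k\ne0$.

The classical coefficients are those of Hestenes and Stiefel (1952), of Fletcher and Reeves (1964), and of Polak and Ribière (1969) and Polyak (1969):

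$$\beta_k^{HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.$$

A method has the sufficient descent property if, for some constant $C>0$,

$$g_k^Td_k\le-C\|g_k\|^2\quad\text{for all }k.\tag{1.6}$$

It is globally convergent if it stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

Al-Baali (1985) obtained both properties for the FR method under the strong Wolfe line search with $\sigma<1/2$. The PRP and HS methods can fail to converge even with exact line search (Powell, 1984), which led to the study of restricted coefficients (Gilbert and Nocedal, 1992). General convergence theorems were given by Dai et al. (1999) and, for vector optimization, by Lucambio Pérez and Prudente (2026). These theorems assume a Lipschitz gradient and rest on the condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ of Zoutendijk (1970).

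More recently, Yousif (2020) analyzed the RMIL+ method by means of the inequality

$$\|g_k\|<2\|d_k\|.\tag{1.7}$$

Yousif et al. (2022) extended that analysis to all coefficients satisfying criterion (2.1) below, with $\mu\ge1$ and $0<\sigma<1/(4\mu)$. Their proof, the only one of this theorem known to us, has five stages:

1. inequality (1.7);
2. sufficient descent;
3. Zoutendijk's lemma, which is quoted;
4. a lower bound on $g_k^Td_k$;
5. an expansion of $\|d_k\|^2$ that leads to a divergent series.

In this paper, the first two stages become one induction, and the last three are replaced by one observation. If the gradients stay away from zero, the triangle inequality gives $\|d_k\|\le M|g_k^Td_k|$ for a constant $M$. Then (1.3) forces the iterates to converge, while (1.4) prevents their gradients from converging.

The induction uses the estimate of Yousif (2020) and Yousif et al. (2022), and follows the pattern of Al-Baali (1985). Playing the two line search conditions against each other goes back to Wolfe (1969). Bounding the length of the path by the decrease of $f$ is also an established device, used for trust region methods (Moré, 1983) and for analytic objectives (Absil et al., 2005). Mannel (2024) obtained stationarity of cluster points of a modified L-BFGS method under Wolfe steps with a merely continuous gradient. Our contribution is the short reduction of criterion (2.1) to these elementary ideas.

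The proof is given in Section 2 and invokes none of the cited results. Section 3 applies it to modified PRP and HS methods, and Section 4 shows that the range of $\sigma$ cannot be enlarged.

## 2. The criterion implies sufficient descent and global convergence

Throughout this section, we consider a method (1.2)–(1.5) such that, for some constant $\mu>0$,

$$|\beta_k|\le\mu\frac{\|g_k\|^2}{\|d_{k-1}\|^2}\quad\text{for all }k\ge1.\tag{2.1}$$

### 2.1. The sufficient descent property

**Theorem 2.1.** *Let (2.1) hold and let $0<\sigma\le1/(4\mu)$. Then, for every $k$, inequality (1.7) holds and*

$$-g_k^Td_k>(1-2\mu\sigma)\|g_k\|^2\ge\tfrac12\|g_k\|^2.\tag{2.2}$$

*In particular, (1.6) holds with $C=1-2\mu\sigma$.*

**Proof.** By the Cauchy–Schwarz inequality, (2.2) implies (1.7) at the same index. For $k=0$, (2.2) holds because $d_0=-g_0$. If it holds at $k-1$, then (1.5), (1.4), (2.1) and (1.7) give

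$$g_k^Td_k+\|g_k\|^2=\beta_kg_k^Td_{k-1}\le\sigma|\beta_k|\,\|g_{k-1}\|\,\|d_{k-1}\|\le\mu\sigma\|g_k\|^2\frac{\|g_{k-1}\|}{\|d_{k-1}\|}<2\mu\sigma\|g_k\|^2,$$

which is (2.2) at $k$. ∎

### 2.2. The global convergence

We need only the following assumption.

**Assumption 2.1.** The function $f$ is continuously differentiable and bounded below on $\mathbb R^n$.

**Theorem 2.2.** *Let Assumption 2.1 and (2.1) hold, and let $0<\sigma\le1/(4\mu)$. Then the method either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise there is an $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$, and hence $\|d_k\|>\varepsilon/2$ by (1.7). Put $M=2(1+2\mu)/\varepsilon$. By (1.5), (2.1) and (2.2),

$$\|d_k\|\le\|g_k\|+\mu\frac{\|g_k\|^2}{\|d_{k-1}\|}\le\frac{1+2\mu}{\varepsilon}\|g_k\|^2\le M|g_k^Td_k|,\tag{2.3}$$

where the term containing $d_{k-1}$ is absent for $k=0$. Since $g_k^Td_k<0$, conditions (1.3) and (1.4), each combined with (2.3), give

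$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k|g_k^Td_k|\ge\frac{\delta}{M}\|x_{k+1}-x_k\|,\tag{2.4}$$

$$\|g_{k+1}-g_k\|\ge\frac{(g_{k+1}-g_k)^Td_k}{\|d_k\|}\ge(1-\sigma)\frac{|g_k^Td_k|}{\|d_k\|}\ge\frac{1-\sigma}{M}.\tag{2.5}$$

As $f$ is bounded below, summing (2.4) shows that $\sum_k\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges. By continuity of $g$, the sequence $\{g_k\}$ converges too, which contradicts (2.5). ∎

**Remark 2.1.** Yousif et al. (2022) take $f$ continuously differentiable, with a bounded level set $\Omega=\{x:f(x)\le f(x_0)\}$ and with $g$ Lipschitz near $\Omega$. The set $\Omega$ is then compact, so $f$ attains a global minimum and Assumption 2.1 holds. Hence Theorem 2.2 contains their main result, Theorem 2.3. Our Theorem 2.1 contains their Theorems 2.1 and 2.2, with the same constants.

When the gradient is Lipschitz, the same two inequalities also bound the number of iterations.

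**Corollary 2.1.** *In addition to the hypotheses of Theorem 2.2, let $g$ be Lipschitz on $\Omega$ with constant $l>0$. If $\|g_k\|\ge\varepsilon>0$ for $k=0,\dots,N-1$, then*

$$N\le\frac{4(1+2\mu)^2\,l\,\bigl(f(x_0)-\inf f\bigr)}{\delta(1-\sigma)\,\varepsilon^2}.$$

**Proof.** The derivation of (2.4) and (2.5) at index $k$ uses the bound $\|g_j\|\ge\varepsilon$ only for $j\le k$, so both hold for $k<N$. By (2.4), the points $x_0,\dots,x_N$ lie in $\Omega$. Therefore

$$f(x_k)-f(x_{k+1})\ge\frac{\delta}{Ml}\|g_{k+1}-g_k\|\ge\frac{\delta(1-\sigma)}{M^2l}.$$

Summing over $k=0,\dots,N-1$ gives the claim. ∎

## 3. Application to the modified PRP and HS methods

The OPRP and OHS methods of Yousif et al. (2022) are defined, for $X\in\{PRP,HS\}$, by

$$\beta_k^{OX}=\begin{cases}\beta_k^{X},&\text{if }|\beta_k^{X}|<\mu\|g_k\|^2/\|d_{k-1}\|^2,\\0,&\text{otherwise.}\end{cases}\tag{3.1}$$

The denominator of $\beta_k^{HS}$ is positive by (1.4), because $d_{k-1}$ is a descent direction. Both coefficients satisfy (2.1) by construction. The RMIL+ coefficient studied by Yousif (2020),

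$$\beta_k^{RMIL+}=\begin{cases}g_k^T(g_k-g_{k-1})/\|d_{k-1}\|^2,&\text{if }0\le g_k^Tg_{k-1}\le\|g_k\|^2,\\0,&\text{otherwise,}\end{cases}\tag{3.2}$$

satisfies (2.1) with $\mu=1$.

Consequently, under Assumption 2.1 and the strong Wolfe line search, all three methods have the sufficient descent property and are globally convergent. The required ranges are $\sigma\le1/(4\mu)$ for OPRP and OHS, and $\sigma\le1/4$ for RMIL+.

## 4. An example

We show that (2.1) does not guarantee descent when $\mu\sigma>1/4$. Fix such $\mu$ and $\sigma$, with $0<\delta<\sigma<1$, and take

$$f(x)=\tfrac12x^2\ \text{ on }\mathbb R,\qquad x_0=1,\qquad\beta_k=-\mu\,g_k^2/d_{k-1}^2.$$

Write $d_k=-c_kx_k$, so that $c_0=1$. As long as $c_k>0$, choose $\alpha_k=(1-\sigma)/c_k$, which gives $x_{k+1}=\sigma x_k$. Then (1.4) holds with equality, and (1.3) reduces to $\delta\le(1+\sigma)/2$, which is true. By (1.5) and the arithmetic–geometric mean inequality,

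$$c_{k+1}=1-\frac{\mu\sigma}{c_k}\le c_k-\bigl(2\sqrt{\mu\sigma}-1\bigr).$$

Since $2\sqrt{\mu\sigma}>1$, we reach $c_k\le0$ after finitely many steps. At that index $g_k=\sigma^k\ne0$ and $g_k^Td_k=-c_kx_k^2\ge0$, so $d_k$ is not a descent direction.

## 5. Conclusions

We have given an elementary proof that CG methods with $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$ have the sufficient descent property and are globally convergent under the strong Wolfe line search with $0<\sigma\le1/(4\mu)$, for every continuously differentiable objective that is bounded below. The proof consists of one induction and the three inequalities (2.3)–(2.5). It needs no Zoutendijk condition, Lipschitz constant or bounded level set, and the range of $\sigma$ is the largest in which the criterion guarantees descent.
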